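\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\x}{\chi}
\newcommand{\e}{\varepsilon}
\newcommand{\seq}{\Rightarrow}
\newcommand{\zero}{\overline{0}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KA}{\mathrm{K(A)}}
\newcommand{\HK}{\mathrm{K(A_m)}}
\newcommand{\GK}{\mathrm{GK(A_m)}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\lf}[1]{\langle #1\rangle}
\newcommand{\rn}[1]{\textup{(#1)}}

\begin{document}

\title[A short completeness proof]{A Short Completeness Proof for the
Modal-Multiplicative Fragment of a Real-Valued Modal Logic}
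\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Diaconescu, Metcalfe, and Schn\"uriger
that the modal-multiplicative fragment of the real-valued modal logic $\KA$ is
axiomatized by their finitary axiom system and by their sequent calculus. Each
sequent is assigned a system of linear inequations indexed by the edges of a
finite tree. If the sequent is valid, one application of Farkas' lemma produces
multipliers that can be read, edge by edge, as a cut-free derivation.
Admissibility of cut and the known EXPTIME upper bound for the fragment follow
from the same argument.
\end{abstract}

\maketitle

\section{Introduction}

Abelian logic, due to Meyer and Slaney~\cite{MS89} and Casari~\cite{Cas89},
takes the real numbers as truth values and their lattice and group operations as
connectives. Diaconescu, Metcalfe, and Schn\"uriger~\cite{DMS16,DMS18} extended
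it to a modal logic $\KA$, in which $\Box\f$ denotes the infimum of the values
of $\f$ at the accessible worlds of a Kripke frame. The main theorem
of~\cite{DMS18} concerns the modal-multiplicative fragment, whose primitive
connectives are $\to$ and $\Box$. It states that validity in this fragment
coincides with derivability in an axiom system $\HK$, and also with derivability
in a sequent calculus $\GK$.

The theorem is notable because all the rules involved are finitary. Canonical
model arguments for neighbouring logics make use of a rule with infinitely many
premises, as in the work of Hansoul and Teheux on \L ukasiewicz modal
logic~\cite{HT13} and of Jankovec and Poiger on pointed modal Abelian
logic~\cite{JP26}. Canonical models in the Abelian setting are also the subject
of a conference abstract by de Groot, Metcalfe, and Vooijs~\cite{GMV25}. For the
monadic counterpart of $\KA$, Metcalfe and Tuyt~\cite{MT20} obtained
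completeness of the modal-multiplicative fragment from a Herbrand theorem. For
$\HK$ itself, the only earlier completeness proof known to us is that
of~\cite{DMS16,DMS18}.

The proof in~\cite{DMS18} has several stages. A finite model property is
established by approximation, and a labelled tableau calculus is shown to be
sound and, by way of a terminating variant, complete. A closed tableau yields an
inconsistent linear combination of inequations, whose coefficients at the first
modal level suggest premises for a modal rule. To see that these premises are
valid, the tableau is rebuilt with worlds merged and variables renamed, and the
resulting valid sequent is split into parts with disjoint variables. The process
is then repeated for each premise, by induction on modal depth.

In this paper we obtain the entire derivation from a single linear combination.
We attach to a sequent a finite tree and a system of linear inequations, using
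separate unknowns for a lower and an upper bound on each boxed formula. For a
valid sequent, Farkas' lemma gives an identity of linear forms, and its
multipliers define a sequent at every node. Comparing coefficients shows that
each of these sequents is derivable, without cut, from those at the children of
the node. So we never have to prove that an intermediate sequent is valid, which
is the difficult step in~\cite{DMS18}, and we need neither tableaux nor a prior
finite model property. Farkas' lemma is the only result that the completeness
proof uses without proof.

Several ingredients are inherited. Our two kinds of inequations are modelled on
the two modal tableau rules of~\cite{DMS18}, and reading multipliers as
multiplicities of formulas is an idea used in~\cite[Section~4.3]{DMS18} and, for
propositional Abelian logic, in~\cite{MOG05}. Trees with a witness for each
modal subformula are familiar from fuzzy description logics~\cite{Haj05,KPS13},
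and one-sided definitions of subformulas according to polarity are familiar from
clause form translations~\cite{PG86}. Our contribution is to arrange these so
that one linear identity describes the whole derivation.

\section{The Modal-Multiplicative Fragment}\label{s:fragment}

In this section we recall the semantics and the two proof systems
of~\cite{DMS18}. We also check the two routine parts of the theorem: the axiom
system is sound, and it simulates the sequent calculus.

\subsection{Kripke Semantics}

\emph{Formulas} are built from a countably infinite set $\Var$ of variables
using $\to$ and $\Box$. With $p_0\in\Var$ fixed and $n\in\N=\{0,1,\dots\}$, we
abbreviate
\[
\zero:=p_0\to p_0,\quad \lnot\f:=\f\to\zero,\quad \f\&\p:=\lnot\f\to\p,\quad
0\f:=\zero,\quad (n+1)\f:=\f\&n\f .
\]
A \emph{model} $(W,R,V)$ consists of a non-empty set $W$, a relation
$R\subseteq W\times W$, and a bounded map $V\colon\Var\times W\to\R$. Writing
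$R[w]=\{v: Rwv\}$, we extend $V$ to formulas by
\[
V(\f\to\p,w)=V(\p,w)-V(\f,w),\qquad V(\Box\f,w)=\inf_{v\in R[w]}V(\f,v),
\]
where $\inf\emptyset=0$ by convention. Each formula is bounded on $W$, so the
infima exist. Note that $\zero$, $\lnot$, and $\&$ are interpreted by $0$, $-$,
and $+$. A formula is \emph{valid} if its value is non-negative at every world
of every model.

\subsection{The Axiom System}

The system $\HK$ has the axiom schemas
\[
\begin{array}{rl@{\qquad}rl}
\rn{B}&(\f\to\p)\to((\p\to\x)\to(\f\to\x))&\rn{I}&\f\to\f\\[2pt]
\rn{C}&(\f\to(\p\to\x))\to(\p\to(\f\to\x))&\rn{A}&((\f\to\p)\to\p)\to\f\\[2pt]
\rn{K}&\Box(\f\to\p)\to(\Box\f\to\Box\p)&\rn{D$_n$}&\Box(n\f)\to n\Box\f
\quad(n\ge2)
\end{array}
\]
and the rules
\[
\frac{\f\qquad\f\to\p}{\p}\ \rn{mp}\qquad\quad
\frac{\f}{\Box\f}\ \rn{nec}\qquad\quad
\frac{n\f}{\f}\ \rn{con$_n$}\quad(n\ge2).
\]

\begin{prop}\label{p:sound}
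If $\vdash_{\HK}\f$, then $\f$ is valid.
\end{prop}

\begin{proof}
Instances of (B), (C), (I), (A), and (D$_n$) have value $0$ at every world.
Instances of (K) are valid because $\inf(g-f)+\inf f\le\inf g$ for bounded
functions $f,g$ on any set, including the empty set. The three rules clearly
preserve validity.
\end{proof}

\subsection{The Sequent Calculus}

A \emph{sequent} $\Gamma\seq\Delta$ is a pair of finite, possibly empty,
multisets of formulas. We write $n[\f]$ for the multiset consisting of $n$
copies of $\f$. Sequents are added by taking multiset unions on each side, so
$S+T$ and $nS$ are defined for sequents $S,T$, and the empty sum is the empty
sequent. Prefixing $\Box$ to every member of a multiset $\Gamma$, or to every
formula on both sides of a sequent $S$, gives $\Box\Gamma$ or $\Box S$. In this
notation, the rules of $\GK$ are
\begin{gather*}
\frac{}{\Delta\seq\Delta}\ \rn{id}\qquad\qquad
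\frac{\Gamma,\f\seq\Delta\qquad\Pi\seq\f,\Sigma}{\Gamma,\Pi\seq\Sigma,\Delta}\
\rn{cut}\\[6pt]
\frac{\Gamma,\p\seq\f,\Delta}{\Gamma,\f\to\p\seq\Delta}\ ({\to}{\seq})
\qquad\qquad
\frac{\Gamma,\f\seq\p,\Delta}{\Gamma\seq\f\to\p,\Delta}\ ({\seq}{\to})\\[6pt]
\frac{S\qquad T}{S+T}\ \rn{mix}\qquad\quad
\frac{nS}{S}\ \rn{sc$_n$}\ \ (n\ge2)\qquad\quad
\frac{\Gamma\seq n[\f]}{\Box\Gamma\seq n[\Box\f]}\ (\Box_n)\ \ (n\ge0).
\end{gather*}
A sequent $S=(\f_1,\dots,\f_n\seq\p_1,\dots,\p_m)$ is called \emph{valid} if the
formula
\[
\I(S):=(\f_1\&\cdots\&\f_n)\to(\p_1\&\cdots\&\p_m)
\]
is valid, where an empty side is read as $\zero$. The value of $\I(S)$ at a
world $w$ is
\[
V(S,w):=\sum_{j=1}^m V(\p_j,w)-\sum_{i=1}^n V(\f_i,w).
\]
To translate sequent derivations into $\HK$, we use the familiar fact that
provable equivalence turns the formulas of Abelian logic into an ordered group
(see~\cite{MS89}). We include the calculation.

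\begin{prop}\label{p:translate}
If $\vdash_{\GK}S$, then $\vdash_{\HK}\I(S)$. Moreover,
$\vdash_{\HK}\I({\seq}\,\f)$ if and only if $\vdash_{\HK}\f$.
\end{prop}

\begin{proof}
Put $\f\le\p$ if $\vdash_{\HK}\f\to\p$. This is a preorder by (I) and (B). By
(B) and (C), the connective $\to$ is antitone in its first argument and monotone
in its second, and by (nec) and (K), $\Box$ is monotone. Identifying $\f$ and
$\p$ when $\f\le\p\le\f$, we therefore obtain a poset with operations $\to$ and
$\Box$. By (C), (I), and (A), it satisfies
\[
a\to(b\to c)=b\to(a\to c)\qquad\text{and}\qquad(a\to b)\to b=a .
\]
Given $a$ and $c$, let $b=a\to c$. Then $a=b\to c$, so
\[
(c\to c)\to a=b\to((c\to c)\to c)=b\to c=a,
\]
and hence $a\to a=((c\to c)\to a)\to a=c\to c$. Thus the class $0$ of $\zero$
satisfies $a\to a=0$ and $0\to a=a$ for all $a$. The last identity and (mp) give
the second claim, and show that a formula is derivable exactly when its class
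is $\ge0$.

Let $-a=a\to0$ and $a+b=(-a)\to b$ be the operations induced by $\lnot$ and
$\&$. Then
\[
a+0=-(-a)=a,\qquad(-a)+a=0,\qquad a+(b+c)=b+(a+c).
\]
The third identity gives commutativity, on taking $c=0$, and then associativity.
As $+$ is monotone, we have a partially ordered abelian group, in which
$a\to b=b-a$. Axiom (K) now says that $\Box a+\Box b\le\Box(a+b)$. In particular
$\Box0\le0$, so $\Box0=0$ by (nec). Together with (D$_n$), this gives
$\Box(na)\le n\Box a$ for all $n\in\N$.

The class of $\I(\Gamma\seq\Delta)$ is $\sum\Delta-\sum\Gamma$, and we check
that the rules preserve its non-negativity. For (id) it is $0$. For (cut),
(mix), and the implication rules, the class of the conclusion is the sum of the
classes of the premises. For (sc$_n$) we use (con$_n$). Finally, for $(\Box_n)$,
if $\sum_i a_i\le nb$, then
$\sum_i\Box a_i\le\Box\sum_i a_i\le\Box(nb)\le n\Box b$.
\end{proof}

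\section{Completeness}\label{s:complete}

In this section we show that every valid sequent has a cut-free derivation. We
encode sequents as linear forms, pass from validity to a consequence of finitely
many linear inequations, and then decode the multipliers supplied by Farkas'
lemma.

\subsection{Linear Forms}

Take an unknown $x_p$ for each variable $p$, and two unknowns $l_\p$ and $u_\p$
for each formula $\p$. The latter will serve as a lower and an upper bound for
$\Box\p$. Define linear forms $L(\f)$ and $U(\f)$ with integer coefficients by
\begin{align*}
L(p)&=x_p, & L(\Box\p)&=l_\p, & L(\f\to\p)&=L(\p)-U(\f),\\
U(p)&=x_p, & U(\Box\p)&=u_\p, & U(\f\to\p)&=U(\p)-L(\f),
\end{align*}
and, summing with multiplicities, let
\[
\lf{\Gamma\seq\Delta}:=\sum_{\f\in\Delta}U(\f)-\sum_{\f\in\Gamma}L(\f).
\]
Then $\lf{S+T}=\lf{S}+\lf{T}$, and the premise and the conclusion of an
implication rule have the same linear form.

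\begin{lem}\label{l:decode}
If $\lf{S}=\lf{\Box T}$, then $S$ is derivable from $\Box T$ using only
\rn{id}, \rn{mix}, and the implication rules.
\end{lem}

\begin{proof}
Apply the implication rules backwards to $S$ as long as possible. Each step
removes a connective, so we reach a sequent
$(\Pi\seq\Sigma)+\Box T'$, where $\Pi$ and $\Sigma$ consist of variables. Its
linear form is still $\lf{\Box T}$. Comparing the coefficients of the $x_p$
gives $\Pi=\Sigma$. Comparing those of the $l_\p$ shows that $T'$ and $T$ have
the same left side, and comparing those of the $u_\p$ shows that they have the
same right side. So this sequent follows from $\Box T$ by (id) and (mix).
\end{proof}

This lemma is the reason for keeping $l_\p$ and $u_\p$ apart. If they were
identified, occurrences of a formula on opposite sides of $\Box T$ could cancel
in $\lf{\Box T}$, and the linear form would no longer determine $T$.

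\subsection{A System of Inequations}

Fix a sequent $S$. For $i\in\N$, let $F_i$ be the set of formulas that occur as
subformulas in $S$ within the scope of exactly $i$ boxes, and let
\[
B_i=\{\p:\Box\p\in F_i\}\subseteq F_{i+1}.
\]
Let $W$ be the set of all sequences $w=(\x_0,\dots,\x_{i-1})$ with $i\in\N$ and
$\x_j\in B_j$ for $j<i$, and write $|w|=i$. Define $R$ by
$R[w]=\{w\x:\x\in B_{|w|}\}$, where $w\x$ is $w$ with $\x$ appended. The sets
$B_i$ are finite and eventually empty, so $(W,R)$ is a finite tree. Its root is
the empty sequence $\e$. The child $w\x$ is intended as a witness for the value
of $\Box\x$ at $w$.

Take a separate copy of all the unknowns for each $w\in W$, and indicate by a
superscript $w$ that a linear form is written in this copy. The finite system
$E(S)$ consists of the following inequations, for each $w\in W$ and each child
$v=w\x$ of $w$:
\begin{align}
L^v(\p)-l^w_\p&\ge0\qquad\text{for all }\p\in B_{|w|},\label{e:lower}\\
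u^w_\x-U^v(\x)&\ge0.\label{e:upper}
\end{align}
A \emph{solution} of $E(S)$ assigns real numbers to the unknowns, all but
finitely many of them zero, so that these inequations hold.

\begin{lem}\label{l:model}
Given a solution of $E(S)$, let $(W,R,V)$ be the model with $V(p,w)=x^w_p$. Then
$V(S,\e)\le\lf{S}^\e$.
\end{lem}

\begin{proof}
Since the formulas of $S$ belong to $F_0$, it suffices to show that
\[
L^w(\f)\le V(\f,w)\le U^w(\f)\qquad\text{whenever }w\in W\text{ and }
\f\in F_{|w|}.
\]
We use induction on $\f$. For a variable the three terms are equal. If
$\f=\f_1\to\f_2$, then $\f_1,\f_2\in F_{|w|}$, and we subtract the bounds for
$\f_1$ from those for $\f_2$. If $\f=\Box\p$, then $w\p$ is a child of $w$, and
the induction hypothesis applies to $\p$ at every child of $w$. So
\eqref{e:lower} and~\eqref{e:upper} give
\[
l^w_\p\le\min_{v\in R[w]}L^v(\p)\le V(\Box\p,w)\le V(\p,w\p)\le U^{w\p}(\p)
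\le u^w_\p.\qedhere
\]
\end{proof}

\subsection{From Multipliers to Derivations}

We use Farkas' lemma over the rationals (see~\cite[Section~7.3]{Sch86}), with
denominators cleared.

\begin{lem}[Farkas]\label{l:farkas}
Let $f,g_1,\dots,g_m$ be linear forms on $\R^d$ with integer coefficients.
Suppose that $f\ge0$ at every point where $g_1,\dots,g_m\ge0$. Then
$kf=\lambda_1g_1+\dots+\lambda_mg_m$ for some
$k,\lambda_1,\dots,\lambda_m\in\N$ with $k\ge1$.
\end{lem}

\begin{prop}\label{p:derive}
Suppose that $\lf{S}^\e\ge0$ for every solution of $E(S)$. Then for some
$k\ge1$, the sequent $kS$ is derivable in $\GK$ without \rn{cut} and without the
rules \rn{sc$_n$}.
\end{prop}

\begin{proof}
Apply Lemma~\ref{l:farkas}, in the finitely many unknowns occurring in $E(S)$ or
$\lf{S}^\e$, to write $k\lf{S}^\e$ as a combination of the left sides of
\eqref{e:lower} and~\eqref{e:upper} with multipliers in $\N$, where $k\ge1$. We
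define a sequent at each node of the tree. Let $S_\e=kS$, and for $v=w\x$ let
\[
S_v=(\Gamma_v\seq n_v[\x]),
\]
where the multiplicity of $\p$ in $\Gamma_v$ is the multiplier
of~\eqref{e:lower} for $v$ and $\p$, and $n_v$ is the multiplier
of~\eqref{e:upper} for $v$. The inequations for $v$ then contribute to the
combination exactly
\[
\sum_{\p\in\Gamma_v}\bigl(L^v(\p)-l^w_\p\bigr)+n_v\bigl(u^w_\x-U^v(\x)\bigr)
=\lf{\Box S_v}^w-\lf{S_v}^v .
\]
These contributions add up to $\lf{S_\e}^\e$. Every node other than $\e$ has
exactly one parent, so moving the terms $\lf{S_v}^v$ to the other side gives
\[
\sum_{w\in W}\lf{S_w}^w=\sum_{w\in W}\ \sum_{v\in R[w]}\lf{\Box S_v}^w .
\]
This is an identity of linear forms, and distinct nodes have disjoint sets of
unknowns. Hence
\begin{equation}\label{e:local}
\lf{S_w}=\Bigl\langle\,\Box\sum_{v\in R[w]}S_v\Bigr\rangle
\qquad\text{for every }w\in W.
\end{equation}

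We now derive the sequents $S_w$, working from the leaves to the root. Suppose
that $S_v$ has been derived for every child $v$ of $w$. The rule $(\Box_{n_v})$
gives $\Box S_v$, and (mix) gives $\Box\sum_{v\in R[w]}S_v$. If $w$ is a leaf,
this is the empty sequent, an instance of (id). By~\eqref{e:local} and
Lemma~\ref{l:decode}, we obtain $S_w$. At the root we have derived $kS$, and
neither (cut) nor (sc$_n$) has been used.
\end{proof}

\begin{exa}
Let $\alpha=p\&p$, $\beta=q\&q$, and $\gamma=p\&q$, and let $S$ be
$\Box\alpha,\Box\beta\seq\Box p,\Box q,\Box\gamma$. Write $1,2,3$ for the
children of the root that witness $\Box p,\Box q,\Box\gamma$, and omit the
superscript $\e$. One suitable identity is
\begin{align*}
2(u_p+u_q+u_\gamma-l_\alpha-l_\beta)
={}&(2x^1_p-l_\alpha)+2(u_p-x^1_p)\\
&+(2x^2_q-l_\beta)+2(u_q-x^2_q)\\
&+(2x^3_p-l_\alpha)+(2x^3_q-l_\beta)+2(u_\gamma-x^3_p-x^3_q).
\end{align*}
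Its three lines give the sequents $\alpha\seq2[p]$, $\beta\seq2[q]$, and
$\alpha,\beta\seq2[\gamma]$. Each has linear form $0$ and so is derivable by
Lemma~\ref{l:decode}. Applying $(\Box_2)$ to each and mixing gives $2S$, and
(sc$_2$) gives $S$.
\end{exa}

We can now close the cycle of implications. The last sentence of the following
statement is the main theorem of~\cite{DMS18}.

\begin{thm}\label{t:main}
For a sequent $S$ in the language $\{\to,\Box\}$, these conditions are
equivalent:
\begin{enumerate}
\item[(i)] $S$ is valid.
\item[(ii)] $\lf{S}^\e\ge0$ for every solution of $E(S)$.
\item[(iii)] $S$ has a cut-free $\GK$-derivation in which the rules
\rn{sc$_n$} are used at most once, as the last step.
\item[(iv)] $\vdash_{\GK}S$.
\item[(v)] $\vdash_{\HK}\I(S)$.
\end{enumerate}
In particular, for every formula $\f$ in this language,
\[
\f\text{ is valid}\quad\Longleftrightarrow\quad\vdash_{\HK}\f
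\quad\Longleftrightarrow\quad\vdash_{\GK}{\seq}\,\f .
\]
\end{thm}

\begin{proof}
Lemma~\ref{l:model} shows that (i) implies (ii). Proposition~\ref{p:derive},
followed by (sc$_k$) if $k\ge2$, shows that (ii) implies (iii). Trivially (iii)
implies (iv). By Proposition~\ref{p:translate}, (iv) implies (v), and by
Proposition~\ref{p:sound}, (v) implies (i). For the last claim, take $S$ to be
${\seq}\,\f$ and use the second part of Proposition~\ref{p:translate}.
\end{proof}

The implication from (iv) to (iii) shows that (cut) is admissible in the
cut-free part of $\GK$. Here the cut-free derivation is computed from the
end-sequent alone, whereas~\cite[Section~4.2]{DMS18} gives a procedure that
transforms a given derivation.

\subsection{Complexity}

The theorem also recovers, for the modal-multiplicative fragment, the existence
of finite countermodels and the upper bound obtained in~\cite{DMS18}.

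\begin{cor}
A non-valid sequent in the language $\{\to,\Box\}$ with $m$ occurrences of
$\Box$ has a countermodel with at most $2^m$ worlds. Validity in this language
is decidable in exponential time.
\end{cor}

\begin{proof}
Since $\sum_i|B_i|\le m$, we have
$|W|=\sum_i\prod_{j<i}|B_j|\le\prod_j(1+|B_j|)\le2^m$. By
Theorem~\ref{t:main}, a sequent $S$ is not valid exactly when $E(S)$ has a
solution with $\lf{S}^\e<0$, and Lemma~\ref{l:model} turns such a solution into
a countermodel on $(W,R)$. By scaling, we may replace $\lf{S}^\e<0$ with
$\lf{S}^\e\le-1$. This is a linear feasibility problem of size exponential in
the length of $S$, and linear feasibility over the rationals is decidable in
polynomial time~\cite{Kha79}.
\end{proof}

\section{Concluding Remarks}

The proof accounts for each of the less usual rules of $\GK$. The rule
$(\Box_n)$ collects the inequations belonging to one edge of the tree. Its right
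side contains copies of only one formula because each child witnesses only one
box. The rule (mix) adds the contributions of the edges leaving a node, and
(sc$_k$) undoes the clearing of denominators in Farkas' lemma.

Our argument is confined to the modal-multiplicative fragment. With $\land$ and
$\lor$ present, a lower bound on a maximum or an upper bound on a minimum is a
disjunction of inequations. One then obtains a family of linear systems, and
their Farkas identities would have to be combined into one derivation. We make
no claim about the axiomatization of the full logic $\KA$ conjectured
in~\cite{DMS18}, and the tableau calculus given there remains of independent use
for that logic.

\end{document}
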